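\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret Behind a Maximal Inequality:\\ Sub-Gaussian Betting Against Arbitrary Classes,\\ and the $\ln T$ Price of Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal and Ramdas showed that Robbins' mixture has iterated logarithmic regret against constant bets whenever its wealth stays bounded. They conjectured that such conditional regret bounds underlie martingale concentration in general. We prove a precise form of this conjecture for arbitrary classes of bets, with side information and unbounded data. If the supremum of the martingales indexed by a class has expectation at most $G$ for Gaussian data, then some betting strategy has regret at most $216\,G$ on every real sequence. This determines the best conditional regret of every class, up to universal constants and an iterated logarithmic term. We then find how much is lost by insisting on a mixture. Every regret bound over $T$ rounds is attained by a mixture up to a factor $O(\ln T)$, and this factor is necessary. Finally, we show that the contraction principle fails for sequential Rademacher complexity, so that no majorizing measure functional characterizes that complexity.
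\end{abstract}

\section{Introduction}
The method of mixtures \citep{robbins1970} averages exponential supermartingales over a prior and applies the inequality of \citet{ville1939}. \citet{ar2025} found a deterministic statement inside this argument. Robbins' mixture has regret of order $\ln\ln V_T$ against the best constant bet, where $V_T$ is the cumulative variance, on every path along which its wealth stays below $1/\alpha$. They call this a \emph{conditional} regret bound, and conjecture that one lies behind every concentration result obtained from Ville's inequality. They also ask how this viewpoint fits with the minimax theory of \citet{rs2017}, which uses no mixtures.

Their comparator is a single real number. Martingale inequalities for vectors, matrices and empirical processes involve a large class of bets, each depending on side information that an adversary may choose after seeing the past. We study two questions in this generality. Does a concentration inequality for a class always come from a regret bound on unbounded data? If it does, can the wealth process be taken to be a mixture? The answers are as follows.
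\begin{quote}
Every bound on the expected supremum of a class is witnessed by a betting strategy, up to a constant factor. It is witnessed by a mixture up to a factor $\ln T$, and in general no better.
\end{quote}

\paragraph{Contributions.}
\begin{enumerate}
\item We convert an in-expectation bound for Gaussian data, however it was proved, into a strategy whose regret is bounded on all real sequences (Theorem~\ref{th:main}). The wealth of this strategy is a supermartingale for all conditionally sub-Gaussian data.

\item We characterize the conditional regret of an arbitrary class (Theorem~\ref{th:lil}). In particular, conditional regret $O(\ln\ln V)$ is possible if and only if the expected supremum at variance $v$ is $O(\sqrt{v\ln\ln v})$. When that supremum is $o(\sqrt{v\ln\ln v})$, one wealth process witnesses the upper law of the iterated logarithm (LIL) with its exact constant, uniformly over the class.

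\item If any strategy has regret $R$ over $T$ rounds, then some mixture has regret $O(1+R\ln T)$ (Theorem~\ref{th:mix}). Conversely, there is a class on which a strategy has regret at most $11$, while every mixture has regret $\Omega(\ln T)$ even on its Ville event (Theorem~\ref{th:lower}).

\item Taking absolute values can increase sequential Rademacher complexity by a factor of order $\sqrt{\ln T}$, already for the Euclidean ball (Theorem~\ref{th:contraction}). This gives a negative answer to the question, left open by \citet{rst2015}, whether their contraction inequality holds without a logarithmic factor.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} gives the setup, the background and related work. The warm-up in Section~\ref{sec:warm} shows that mixtures of constant bets cannot prove the matrix Azuma inequality. Section~\ref{sec:main} treats general strategies, and Section~\ref{sec:mix} treats mixtures and chaining. Section~\ref{sec:conc} concludes. The auxiliary lemmas are proved in the appendices.

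\section{Preliminaries: Background and Literature}\label{sec:prelim}
\subsection{Setup}
We add side information to the sub-Gaussian betting game of \citet[Appendix D]{ar2025}. Let $\mathcal Z$ be a countable set of \emph{contexts}. In round $t$, Reality shows $z_t\in\mathcal Z$, Skeptic chooses a probability measure $\pi_t$ on $\R$, and Reality reveals $X_t\in\R$. Skeptic's wealth is
\[
W_0=1,\qquad W_t=W_{t-1}\int e^{\eta X_t-\eta^2/2}\,\pi_t(d\eta).
\]
A \emph{strategy} chooses $\pi_t$ as a measurable function of $z_{1:t}=(z_1,\dots,z_t)$ and $X_{1:t-1}$. A weighted average of wealth processes is again a wealth process. A \emph{path} is any sequence $(z_t,X_t)_{t\ge1}$. For $\alpha\in(0,1)$, the Ville events are the sets of paths
\[
\calE_\alpha:=\Big\{\sup_tW_t\le1/\alpha\Big\},\qquad \calE_0:=\Big\{\sup_tW_t<\infty\Big\}.
\]

A \emph{rule} $f$ is a sequence of real functions $f_t=f_t(z_{1:t})$. It sees the contexts but not the outcomes. A \emph{class} $\F$ is a nonempty set of rules, and it is \emph{bounded} if all their values lie in some interval $[-b,b]$. Put
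\[
S_t(f):=\sum_{i\le t}f_iX_i,\qquad Q_t(f):=\sum_{i\le t}f_i^2 .
\]
The best log-wealth in hindsight and the regret are
\[
L_t^*:=\sup_{f\in\F}\Big(S_t(f)-\tfrac12Q_t(f)\Big),\qquad R_t:=L_t^*-\ln W_t .
\]

\begin{definition}[Mixture]
A strategy is a \emph{mixture} if, for some prior $\pi$ on the set of all rules,
\[
W_t=\int\exp\Big(S_t(e)-\tfrac12Q_t(e)\Big)\,\pi(de).
\]
The prior need not be supported on $\F$.
\end{definition}

A mixture thus learns from the outcomes only through Bayes' rule.

\begin{remark}
The outcomes are unbounded, and all regret bounds below are deterministic. Countability of $\mathcal Z$ serves only to avoid questions of measurability. A scale for $X_t$ that is announced in advance can be absorbed into the context.
\end{remark}

\subsection{Background}
\paragraph{Sub-Gaussian data.}
Random data are \emph{sub-Gaussian} if, in some filtration, $z_t$ is predictable, $X_t$ is adapted, and the conditional expectation of $e^{\eta X_t}$ given the past is at most $e^{\eta^2/2}$ for all $\eta$. Every wealth process is then a nonnegative supermartingale. Ville's inequality gives $P[\calE_\alpha]\ge1-\alpha$ and $P[\calE_0]=1$.

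\begin{definition}[Sequential Gaussian complexity]
For a bounded class $\F$, let
\[
G(\F):=\sup_{T}\ \sup_{z}\ \E\sup_{f\in\F}S_T(f),
\]
where the $X_t$ are iid $N(0,1)$ and each $z_t$ ranges over measurable functions of $X_{1:t-1}$.
\end{definition}

Thus $G(\F)$ is the best constant in a maximal inequality for $\F$ under Gaussian data. Clearly $G(\eta\F)=\eta G(\F)$ for $\eta>0$.

\paragraph{The Gibbs inequality.}
For probability measures $\pi,\rho$ and a $\rho$-integrable function $g$,
\begin{equation}\label{eq:gibbs}
\ln\int e^g\,d\pi\ \ge\ \int g\,d\rho-\KL(\rho\|\pi).
\end{equation}
Throughout, $N$ denotes a standard Gaussian variable and $\|\cdot\|$ the Euclidean norm.

\subsection{Literature Review}
Conditional regret was introduced by \citet{ar2025}, and developed for bounded data by \citet{ar2026}. A bound of this type is implicit in \citet{oj2023}. These works all have a one-dimensional comparator.

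For bounded outcomes and linear losses, the equivalence between regret and expected suprema of martingales is due to Rakhlin, Sridharan and their coauthors \citep{rss2012,rst2015,rs2017}. Step 1 of our main proof is their backward induction. \citet{cqrz2026} study the equivalence for self-normalized martingales and linear regression. The new ingredient here is Lemma~\ref{lem:onestep}. It converts the resulting potential into sub-Gaussian bets on unbounded outcomes while keeping the exact coefficient $1/2$ of $Q_t(f)$. That coefficient yields the exact LIL constant. For iid vectors in a Banach space, the reduction of the LIL to an in-probability condition is a theorem of Ledoux and Talagrand \citep[Chapter 8]{lt1991}.

When the contexts are fixed in advance, a class is a subset of $\R^T$ and $G$ is its Gaussian width. The majorizing measure theorem of \citet{talagrand1987} then describes $G$ by a prior, up to universal constants. In that setting, \citet{mourtada2023} characterizes the minimax regret when the bettor may use any likelihood ratio against the standard Gaussian law. \citet{bdr2021} introduced sequential majorizing measures and proved that they bound sequential Rademacher complexity from above. They obtained matching bounds, and a contraction inequality without logarithms, under additional assumptions on the class. Theorem~\ref{th:contraction} shows that some such assumption is needed.

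\citet{hek2018} showed that many specific online algorithms are instances of exponential weights. Theorem~\ref{th:mix} is a statement of this kind about all strategies. Its proof uses four earlier ideas:
the contextual Shtarkov recursion \citep{lar2024}, F\"ollmer's drift (see \citealp{lehec2013}), the construction of experts by simulating a learner \citep{bps2009}, and the removal of bias by a randomized telescoping sum \citep{rg2015}. The proof of Theorem~\ref{th:lower} uses list decoding of random codes, in the spirit of \citet{elias1991}.

\section{Warm-up: Mixing Constant Bets Is Not Enough}\label{sec:warm}
Let the contexts be rational $d\times d$ matrices of operator norm at most $1$. For sub-Gaussian data, Ville's inequality applied to a trace exponential gives
\[
\Big\|\sum_{t\le T}X_tz_t\Big\|_{\rm op}\le\sqrt{2T\ln(2d/\alpha)}
\]
with probability at least $1-\alpha$ \citep{tropp2012,howard2020}. The direct analogue of Robbins' method would mix the constant bets $z\mapsto\ip{\theta}{z}$ over $\theta\in\R^{d\times d}$. No prior recovers this inequality.

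\begin{theorem}\label{th:matrix}
Let $d$ be a power of $2$ and $T$ a multiple of $2d^2$. For every mixture of constant bets, $\calE_{1/2}$ contains a path on which
\[
\Big\|\sum_{t\le T}X_tz_t\Big\|_{\rm op}=d^{1/4}\sqrt{T/8}.
\]
\end{theorem}

\begin{proof}
The tensor products of
$\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
form an orthogonal basis of $\R^{d\times d}$. Each has operator norm $1$ and Frobenius norm $\sqrt d$. In the first $n=T/2$ rounds, use each of them equally often, with $X_t=0$. The log-wealth of $\theta$ decreases to $-\sigma^2/2$, where $\sigma^2=n\|\theta\|_F^2/d$.

Put $\kappa=d^{1/4}/2$ and draw $a,b$ independently and uniformly from $\{\pm1\}^d$. In the next $n$ rounds, use $z_t=ab^\top/d$ and $X_t=\kappa/\sqrt n$. Afterwards set $X_t=0$. The operator norm of the sum is $\kappa\sqrt n$, as claimed.

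After a fraction $r$ of the second phase, the log-wealth of $\theta$ is
\[
-\sigma^2/2+r(\kappa\xi-\xi^2/2),\qquad \xi=a^\top Mb,\quad M=\sqrt n\,\theta/d,\quad\|M\|_F=\sigma/\sqrt d .
\]
If $\sigma\ge\kappa$, this is never positive. If $\sigma<\kappa$, then $\kappa\|M\|_F\le1/4$. Replacing $a$ and then $b$ by standard Gaussian vectors can only increase $\E e^{2\kappa\xi}$. In terms of the singular values $s_i$ of $M$, this gives
\[
\E e^{2\kappa\xi}\le\prod_i(1-4\kappa^2s_i^2)^{-1/2}\le(3/4)^{-1/2}.
\]
The wealth of $\theta$ never exceeds $(1+e^{2\kappa\xi})^{1/2}$, whose expectation is therefore less than $2$. Integrating over the prior gives $\E\sup_tW_t\le2$. Hence some pair $(a,b)$ gives a path in $\calE_{1/2}$.
\end{proof}

A general theory must therefore use bets that adapt to the past. We first allow arbitrary strategies, and return to mixtures in Section~\ref{sec:mix}.

\section{Main Result: Conditional Regret for Every Class}\label{sec:main}

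\begin{theorem}\label{th:main}
Let $\F$ be a bounded class with $G(\F)<\infty$. There is a strategy such that, on every path,
\[
R_t\le216\,G(\F)\qquad\text{for all }t\ge1 .
\]
\end{theorem}

The bound does not depend on the range of the rules or of the data. It is tight for small stakes. Indeed, under Gaussian data $\E\ln W_T\le0$. So if $Q_t(f)\le v$ always, every strategy has worst-case regret at least $\eta G(\F)-\eta^2v/2$ against $\eta\F$.

\paragraph{Concentration from the regret bound.}
Suppose again that $Q_t(f)\le v$ always. Apply the theorem to $\eta\F$ with $\eta=\sqrt{2\ln(1/\alpha)/v}$. On the Ville event $\calE_\alpha$ of the resulting strategy,
\[
\sup_{f\in\F}S_t(f)\le216\,G(\F)+\sqrt{2v\ln(1/\alpha)}\qquad\text{for all }t .
\]
A bound in expectation for Gaussian data has thus become a time-uniform bound for all sub-Gaussian data. Its deviation term is the same as for a single martingale.

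\paragraph{The iterated logarithm.}
We now let the comparator choose its stake in hindsight as well. Let $\F$ be any class. For each $f\in\F$ fix a \emph{variance proxy} $V_t(f)$: a function of $z_{1:t}$, nondecreasing in $t$, with $V_t(f)\ge\max\{1,Q_t(f)\}$. Define
\[
\ell_t(f):=\max_{\eta\in\R}\Big(\eta S_t(f)-\frac{\eta^2}2V_t(f)\Big)=\frac{S_t(f)^2}{2V_t(f)},\qquad R_t(f):=\ell_t(f)-\ln W_t .
\]
For $f\equiv1$ and $V_t=t$, this is the regret of \citet{ar2025}. For $v\ge1$, let $f^v_t:=f_t\mathbf 1\{V_t(f)\le v\}$, and put
\[
\F_v:=\{\pm f^v:f\in\F\},\qquad\gamma(v):=G(\F_v)/\sqrt v .
\]
The class $\F_v$ is bounded by $\sqrt v$. With $j=\lceil\log_2v\rceil$, write
\[
\Lambda(v):=\ln(j+4)+2\ln\ln(j+4)=(1+o(1))\ln\ln v,\qquad A(v):=3+216\,\gamma(2^j).
\]

\begin{theorem}\label{th:lil}
There is a single strategy for which (a), (b) and (c) hold. Here $\Lambda$ and $A$ are evaluated at $V_t(f)$.
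\begin{enumerate}
\item[(a)] On every path, for all $t$ and $f$,
\[
R_t(f)\le\Lambda+A\big(1+2\sqrt{\ell_t(f)}\big).
\]
\item[(b)] For every $\alpha\in(0,1)$, on $\calE_\alpha$, for all $t$ and $f$,
\[
R_t(f)\le\Lambda+7A^2+2A\sqrt{\Lambda+\ln(1/\alpha)},\qquad
\sqrt{\ell_t(f)}\le3A+\sqrt{\Lambda+\ln(1/\alpha)} .
\]
\item[(c)] Suppose $\gamma(v)^2=o(\ln\ln v)$. For every path in $\calE_0$ and every $\epsilon>0$, there is $v_0$ such that all $t,f$ with $V_t(f)\ge v_0$ satisfy
\[
R_t(f)\le(1+\epsilon)\ln\ln V_t(f),\qquad|S_t(f)|\le\sqrt{(2+\epsilon)V_t(f)\ln\ln V_t(f)} .
\]
\end{enumerate}
Conversely, let $r\ge0$ be nondecreasing. If some strategy satisfies $R_t(f)\le r(V_t(f))$ for all $t$ and $f$ on its Ville event $\calE_{1/500}$, then
\begin{equation}\label{eq:converse}
\gamma(v)^2\le16\,r(v)+120\qquad\text{for all }v\ge1 .
\end{equation}
\end{theorem}

For fixed $\alpha\le1/500$, the best conditional regret up to variance $v$ is therefore governed by $\sup_{v'\le v}\gamma(v')^2$. The two bounds differ by constant factors, an additive $\ln\ln v$, and the rounding of $v$ to a power of $2$. In particular, conditional regret $O(\ln\ln(2+V))$ is possible if and only if $\gamma(v)^2=O(\ln\ln(2+v))$ uniformly in $v\ge1$.

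\begin{remark}
For $f\equiv1$ and $V_t=t$ we have $\gamma\le1$, and (c) recovers the eventual bound of \citet{ar2025} in that case. Next, let the contexts lie in a Banach space, let $\F$ be the dual unit ball, and use the weak variance $V_t=\max\{1,\sup_fQ_t(f)\}$ for every $f$. Then (c) bounds the norm of $\sum_{i\le t}X_iz_i$ by $(1+o(1))\sqrt{2V_t\ln\ln V_t}$ as $V_t\to\infty$. This holds almost surely for all sub-Gaussian data, and the only hypothesis is the one on $\gamma$.
\end{remark}

\paragraph{Proof sketch.}
Step 1 turns $G(\F)$ into a convex potential whose mean does not increase along Gaussian data. We do not evaluate this potential at the actual data. Step 2 replaces each outcome by a surrogate, obtained by recentering, clipping and shrinking it. A small stake on a Laplace prior pays for the part that was clipped. Step 3 averages the resulting strategies over stakes and variance levels, and Step 4 proves the converse.

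\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:lil}}
\subsubsection{Step 1: a potential}
\begin{lemma}\label{lem:potential}
Under the hypotheses of Theorem~\ref{th:main}, there are real functions $\Phi_t(z_{1:t},y_{1:t})$, convex and Lipschitz in $y_{1:t}$, such that $\Phi_0=G(\F)$ and, for all arguments,
\[
\Phi_t(z_{1:t},y_{1:t})\ge\sup_{f\in\F}\sum_{i\le t}f_iy_i,\qquad
\E\,\Phi_t(z_{1:t},y_{1:t-1},N)\le\Phi_{t-1}(z_{1:t-1},y_{1:t-1}).
\]
\end{lemma}

\subsubsection{Step 2: regret bound along all paths}
\begin{lemma}\label{lem:onestep}
Let $\psi:\R\to\R$ be convex and Lipschitz with $\E\psi(N)\le0$. There are a probability measure $\pi$ on $\R$ and a map $x\mapsto y(x)$, both given by explicit measurable formulas, such that for all $a,x\in\R$,
\[
ax-\frac{a^2}2-\ln\int e^{\eta x-\eta^2/2}\,\pi(d\eta)\ \le\ 216\,\big(a\,y(x)-\psi(y(x))\big).
\]
\end{lemma}

The strategy keeps surrogate outcomes $y_1,y_2,\dots$. In round $t$, it applies Lemma~\ref{lem:onestep} to
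\[
\psi(y)=\Phi_t(z_{1:t},y_{1:t-1},y)-\Phi_{t-1}(z_{1:t-1},y_{1:t-1}).
\]
It plays the resulting $\pi$, observes $X_t$, and sets $y_t=y(X_t)$. Fix $f\in\F$, take $a=f_i$ in round $i$, and sum over $i\le t$:
\[
S_t(f)-\tfrac12Q_t(f)-\ln W_t\le216\Big(\sum_{i\le t}f_iy_i-\Phi_t+\Phi_0\Big)\le216\,G(\F).
\]
This proves Theorem~\ref{th:main}. $\Box$

\subsubsection{Step 3: conditional regret bound}
For integers $j\ge0$ and $i\ge1$, let $W^{j,i}$ be the wealth given by Theorem~\ref{th:main} for the class $i2^{-j/2}\F_{2^j}$. This class has complexity $i\gamma(2^j)$. If that is infinite, put $W^{j,i}\equiv1$; the claimed bounds are then vacuous at level $j$.

Give $W^{j,i}$ the weight $e^{-\Lambda(2^j)}/(i(i+1))$. The weights sum to $\sum_{m\ge4}1/(m\ln^2m)\le1/\ln3<1$. Keep the remainder in cash, and let $W$ be the total wealth.

Fix $t$ and $f$, and abbreviate $S=S_t(f)$, $V=V_t(f)$, $\ell=\ell_t(f)$. Let
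\[
j=\lceil\log_2V\rceil,\qquad i=\lfloor2^{j/2}|S|/V\rfloor+1,\qquad\eta=i2^{-j/2}.
\]
Since $V\le2^j<2V$, we have $i\le1+2\sqrt\ell$ and $V(\eta-|S|/V)^2\le1$. The rules $f$ and $f^{2^j}$ agree up to time $t$, so
\[
\ln W_t^{j,i}\ge\eta|S|-\tfrac12\eta^2V-216\,i\gamma(2^j)\ge\ell-\tfrac12-216\,i\gamma(2^j).
\]
As $\frac12+\ln(i(i+1))\le3i$, we get $R_t(f)\le\Lambda+Ai$. This proves (a).

On $\calE_\alpha$ we have $\ell\le R_t(f)+\ln(1/\alpha)$. Together with (a), this gives
\[
(\sqrt\ell-A)^2\le\Lambda+\ln(1/\alpha)+A+A^2 .
\]
Since $A+A^2\le4A^2$, the second bound in (b) follows. Substituting it in (a) gives the first. Every path in $\calE_0$ lies in some $\calE_\alpha$, and the hypothesis of (c) gives $A^2=o(\Lambda)$. So (c) follows from (b).

\subsubsection{Step 4: the converse}
Fix $v$ and $T$. Let $\F'$ consist of the rules of $\F_v$, set to zero after round $T$. Then $G':=G(\F')\le\sqrt{vT}$ is finite. Take Gaussian data with any predictable contexts, and let $M=\sup_{g\in\F'}S_t(g)$ for a fixed $t$.

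Each $S_t(g)$ is zero or equals $\pm S_{t'}(f)$ for some $f,t'$ with $V_{t'}(f)\le v$. Since $\ln500<7$, on $\calE_{1/500}$ we have
\[
M\le\sqrt{2v(r(v)+7)}.
\]
Off this event we use the wealth $W'$ given by Theorem~\ref{th:main} for $\F'/\sqrt v$. On every path,
\[
M\le216\,G'+\sqrt v\,\big(\tfrac12+\ln W_t'\big)\le216\,G'+\sqrt v\,W_t' .
\]
The complement of $\calE_{1/500}$ has probability at most $1/500$, and $\E W_t'\le1$. Hence
\[
\E M\le\sqrt{2v(r(v)+7)}+\tfrac12G'+\sqrt v .
\]
Taking the supremum over $t$ and the contexts gives $G'\le2\sqrt v\,(1+\sqrt{2r(v)+14})$. Letting $T\to\infty$ and squaring gives~\eqref{eq:converse}. $\Box$

\section{The Price of Mixing}\label{sec:mix}
The strategy of Theorem~\ref{th:main} feeds past outcomes into its potential, so it need not be a mixture. The next two theorems determine how much this feedback can be worth.

\begin{theorem}\label{th:mix}
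Let $\F$ be bounded and $T\ge2$. Suppose that some strategy has $R_T\le R$ on every path. Then some mixture satisfies, on every path,
\[
R_t\le12R\lceil\log_2T\rceil+1\qquad\text{for all }t\le T .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
There is a universal $c>0$ such that, for every sufficiently large $T$, some finite class with values in $[-1,1]$ has the following two properties.
\begin{enumerate}
\item[(a)] Some strategy has $R_T\le11$ on every path.
\item[(b)] For every mixture, $\calE_{1/2}$ contains a path with all $|X_t|\le1$ on which $R_T\ge c\ln T$.
\end{enumerate}
\end{theorem}

\paragraph{Consequences for concentration.}
Let $\F=-\F$ be bounded, with $0<G:=G(\F)<\infty$. Using a fixed context sequence in the definition of $G$ shows that $Q_t(f)\le2G^2$. Apply Theorems~\ref{th:main} and~\ref{th:mix} to $\F/G$. We obtain a mixture whose Ville event $\calE_\alpha$ implies
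\[
\max_{t\le T}\ \sup_{f\in\F}S_t(f)\le G\,\big(C\ln T+\ln(1/\alpha)\big),
\]
with $C$ universal. So the method of mixtures proves every such maximal inequality up to a factor $\ln T$.

The class of Theorem~\ref{th:lower} has $Q_T(f)\le2$. By (a), for all sub-Gaussian data, $\sup_fS_T(f)\le12+\ln(1/\alpha)$ with probability at least $1-\alpha$. By (b), no mixture's Ville event with $\alpha\le1/2$ implies a bound of smaller order than $\ln T$.

\paragraph{Chaining.}
One might hope to compute $G$ from the metric structure of the class, as one can when the contexts are fixed. This is also impossible. For a set $\mathcal H$ of functions of a single context, the sequential Rademacher complexity is
\[
\Rad_T(\mathcal H):=\sup_z\ \E\sup_{h\in\mathcal H}\sum_{t\le T}\varepsilon_th(z_t),
\]
where the $\varepsilon_t$ are iid uniform signs and $z_t$ is a function of $\varepsilon_{1:t-1}$.

\begin{theorem}\label{th:contraction}
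Let $\mathcal H=\{z\mapsto\ip{\theta}{z}:\|\theta\|\le1\}$ on the unit ball of $\R^T$, and let $|\mathcal H|=\{|h|:h\in\mathcal H\}$. There is a universal $c>0$ such that, for $T\ge2^{20}$,
\[
\Rad_T(\mathcal H)\le\sqrt T,\qquad\Rad_T(|\mathcal H|)\ge c\sqrt{T\ln T}.
\]
The same holds with Gaussian variables in place of the signs.
\end{theorem}

Consequently, no functional that is nonincreasing under $1$-Lipschitz maps of the values can equal $\Rad_T$ up to universal constants. Sequential covering numbers, fractional covering numbers and majorizing measure functionals are all nonincreasing in this sense, because one can apply the map to the covering trees.

\subsection{Proof of Theorem~\ref{th:mix}}
\subsubsection{Step 1: one prior that approximates at every scale}
For a prior $\mu$ on rules and a sequence $z=z_{1:T}$, let $\mu_z$ be the law of the vector of bets $(e_t(z_{1:t}))_{t\le T}$. Similarly, write $f(z)\in\R^T$ for the bets of $f$.

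\begin{lemma}\label{lem:approx}
Under the hypotheses of Theorem~\ref{th:mix}, there is a prior $\mu$ on rules with the following property. For all $z$, $f\in\F$ and $s\ge1$, some probability measure $\rho$ on $\R^T$ satisfies
\[
\KL(\rho\|\mu_z)\le sR,\qquad\int\|e-f(z)\|^2\rho(de)\le2R/s .
\]
\end{lemma}

\subsubsection{Step 2: removing the bias}
On unbounded data, any bias in $\rho$ would make the bound from~\eqref{eq:gibbs} arbitrarily poor. We therefore combine the scales so that the bias cancels exactly.

Let $K=\lceil\log_2T\rceil$. Draw independently three rules $e,e',e''\sim\mu$, a vector $\xi\sim N(0,\mathrm{Id}_T)$, and a level $I$ with
\[
P[I=k]=2^{-k}\quad(1\le k\le K),\qquad P[I=0]=2^{-K}.
\]
Our prior is the law of the rule
\[
\tilde e=\begin{cases}e+2^I(e'-e''),&I\ge1,\\ e+\xi,&I=0.\end{cases}
\]

Fix $z$ and $f\in\F$. For $0\le k\le K$, let $\rho_k$ be given by Lemma~\ref{lem:approx} with $s=2^k$, and let $m_k$ be its mean. Put $\Delta=f(z)-m_K$, so that $\|\Delta\|^2\le2^{1-K}R$.

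Define a second law for the ingredients of $\tilde e$. The level $I$ keeps its law, and $e\sim\rho_0$ independently of everything else. Given $I=k\ge1$, take $e'\sim\rho_k$ and $e''\sim\rho_{k-1}$ independently. Given $I=0$, take $\xi\sim N(2^K\Delta,\mathrm{Id}_T)$. Unused ingredients keep their prior laws. Under the second law,
\[
\E\tilde e=m_0+\sum_{k=1}^K(m_k-m_{k-1})+\Delta=f(z).
\]
Its relative entropy with respect to the first law is at most
\[
R+\sum_{k=1}^K2^{-k}(2^k+2^{k-1})R+2^{-K}\cdot\tfrac124^K\|\Delta\|^2\le2R+\tfrac32KR .
\]
Since $e$ and $\tilde e-e$ are independent, the total variance of $\tilde e$ is at most
\begin{align*}
\E\|e-f(z)\|^2+\E\|\tilde e-e\|^2
&\le2R+\sum_{k=1}^K2^k\cdot2(2^{1-k}+2^{2-k})R+2^{-K}(4^K\|\Delta\|^2+T)\\
&\le4R+12KR+1 .
\end{align*}
The expected log-wealth of $\tilde e$ at any time $t\le T$ is therefore at least $S_t(f)-\frac12Q_t(f)$ minus half of this variance. By~\eqref{eq:gibbs},
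\[
S_t(f)-\tfrac12Q_t(f)-\ln W_t\le4R+\tfrac{15}2KR+\tfrac12\le12KR+1.\qquad\Box
\]

\subsection{Proof of Theorem~\ref{th:lower}}
The rules are the codewords of a random code, and the contexts gradually reveal which codewords are still active. A strategy that remembers the outcomes can list the few active codewords that have done well so far. Rules cannot form this list, and we show that averaging them does not make up for it.

\subsubsection{Step 1: the class}
Let $K=\lfloor\log_4T\rfloor$, which we take to be large. Split the first $D=4^K-2^K$ rounds into consecutive blocks $1,\dots,K$, where block $k$ has length $m_k=2^{2K-k}$. Put $n_l=m_l+\dots+m_K$, so that $2^K\le n_l<2m_l$.

For $\omega\in\{0,1\}^D$, let $\omega^{<l}$ be its restriction to the blocks before $l$. We call such a string a \emph{level-$l$ prefix}. Each level-$l$ prefix has $2^{n_l}$ extensions.

\begin{lemma}\label{lem:code}
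There is a map $Y:\{0,1\}^D\to\{\pm1\}^D$ such that, for every $l$, every level-$l$ prefix $p$, every $a\in\R^D$ and every $y\ge0$,
\[
\#\Big\{\omega:\ \omega^{<l}=p,\ \ip{a}{Y(\omega)}>\|a\|\sqrt{4y+12}\Big\}<\max\{D,\ 2^{n_l}e^{-y}\}.
\]
\end{lemma}

The contexts are finite binary strings. Call $\omega$ \emph{active} in block $l$ if, for every $k\le l$, the first context of block $k$ is $\omega^{<k}$. In round $t$ of block $l$, the rule $f^\omega$ bets $Y_t(\omega)/m_l$ if $\omega$ is active, and $0$ otherwise. After round $D$ it bets $0$. Let $\F=\{f^\omega:\omega\in\{0,1\}^D\}$. Then $Q_T(f^\omega)\le\sum_k1/m_k\le2$.

Write $X^{(k)}$ and $Y^{(k)}$ for restrictions to block $k$. Then $S_T(f^\omega)$ is the sum, over the blocks in which $\omega$ is active, of the gains
\[
g_k(\omega):=\ip{Y^{(k)}(\omega)}{X^{(k)}}/m_k .
\]

\subsubsection{Step 2: a strategy with constant regret}
Let $a^l\in\R^D$ equal $X^{(k)}/m_k$ on each block $k<l$, and zero elsewhere. Define the list
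\[
\mathcal L_l:=\Big\{\omega\text{ active in block }l:\ \ip{a^l}{Y(\omega)}>\|a^l\|\sqrt{4n_l+12}\Big\}.
\]
It is known before the first bet of block $l$. Lemma~\ref{lem:code} with $y=n_l$ gives $|\mathcal L_l|<D$. Also $\mathcal L_1=\emptyset$.

Skeptic keeps $1/3$ in cash and places $1/(3K)$ in each of $2K$ accounts.
\begin{itemize}
\item Account $B_k$ plays $\pi_t=N(0,1)$ during block $k$. It multiplies its capital by $2^{-m_k/2}e^{\|X^{(k)}\|^2/4}$.
\item Account $B_l'$ divides its capital equally among the $\omega\in\mathcal L_l$. The share of $\omega$ bets $Y_t(\omega)/K$ during block $l$.
\end{itemize}
An account bets $0$ outside its block, and also if its list is empty.

Put $\beta=\max_k\|X^{(k)}\|/\sqrt{m_k}$. By Cauchy--Schwarz, $g_k(\omega)\le\beta$, and so $L_T^*\le K\beta$. There are three cases.

\emph{Case 1: $\beta\ge2$.} For the maximizing $k$, the log-return of $B_k$ is
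\[
m_k\big(\beta^2/4-\tfrac12\ln2\big)\ge2^K\beta/4\ge K\beta+\ln(3K).
\]
Hence $R_T\le0$.

\emph{Case 2: $\beta<2$, and $g_l(\omega)\ge1/K$ for some $l$ and some $\omega\in\mathcal L_l$.} The log-return of $B_l'$ is at least
\[
m_l/(2K^2)-\ln D\ge2K+\ln(3K).
\]
Again $R_T\le0$.

\emph{Case 3: neither of the above.} If $\omega$ is never active, then $S_T(f^\omega)=0$. Otherwise, let $l$ be the last block in which $\omega$ is active and not in the list. We have $\|a^l\|^2\le4\sum_{k<l}1/m_k\le4/m_l$. The total gain before block $l$ is therefore
\[
\ip{a^l}{Y(\omega)}\le2\sqrt{(8m_l+12)/m_l}\le6 .
\]
The gain in block $l$ is at most $2$, and the gain in each later active block is less than $1/K$. Thus $L_T^*\le9$ and $R_T\le9+\ln3<11$. This proves (a).

\subsubsection{Step 3: paths that defeat every mixture}
Draw $\omega$ uniformly from $\{0,1\}^D$, and use the context $\omega^{<l}$ throughout block $l$. The bets of any rule in blocks $1,\dots,l$ are then functions of $\omega^{<l}$.

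\begin{lemma}\label{lem:maximal}
There is a universal $C_1\ge1$ such that the following holds for large $K$. If $u\ge1$ and $e$ is a rule with $Q_D(e)\le u$ for all contexts, then
\[
P\Big[\max_{t\le D}\sum_{i\le t}e_iY_i(\omega)>C_1u\Big]\le\exp(-u).
\]
\end{lemma}

Fix any rule $e$. For each integer $u\ge1$, apply the lemma to the rule $e_t\mathbf 1\{Q_t(e)\le u\}$. Let $U\ge1$ be the least integer such that the exceptional event occurs for no integer $u\ge U$. Then $P[U>u]\le2\exp(-u)$ for integers $u\ge1$. Taking $u=\max\{U,\lceil Q_t(e)\rceil\}$ shows that
\[
\sum_{i\le t}e_iY_i(\omega)\le C_1\big(U+Q_t(e)\big)\qquad\text{for all }t\le D .
\]

Let $\delta=1/(10C_1)$. Use the outcomes $X_t=\delta Y_t(\omega)$ for $t\le D$, and $X_t=0$ afterwards. The log-wealth of $e$ then never exceeds $U/10$, and the tail bound gives $\E\exp(U/10)\le2$. Integrating over $e$, every mixture satisfies $\E\sup_tW_t\le2$.

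Hence some $\omega$ gives a path in $\calE_{1/2}$. On this path $\omega$ is always active, and $S_T(f^\omega)=\delta K$. So $R_T\ge\delta K-1-\ln2$, which proves (b). $\Box$

\subsection{Proof of Theorem~\ref{th:contraction}}
The first bound follows from $\E\|\sum_t\varepsilon_tz_t\|^2=\E\sum_t\|z_t\|^2\le T$. For the second we use the theorem of \citet{kashin1977}: there is $c_0>0$ such that, for every even $n$, some subspace of $\R^n$ of dimension $n/2$ satisfies $\|x\|_1\ge c_0\sqrt n\,\|x\|$ for all its elements $x$.

Put
\[
K=\lfloor(\log_2T)/20\rfloor,\qquad d_k=32^{2K+1-k},\qquad r_k=\lfloor T/(Kd_k)\rfloor.
\]
Since $d_1\le\sqrt T$, we have $r_kd_k\ge T/(2K)$. We construct nested subspaces $E_1\supset\dots\supset E_{K+1}$ with $\dim E_k=d_k$, starting from any $E_1$.

In stage $k\le K$, choose an orthonormal basis $(b_i)$ of $E_k$ and use each $b_i$ as the context in $r_k$ rounds. Let $Z_i$ be the sum of the $\varepsilon_t$ in those rounds. Given the earlier stages, the $Z_i$ are independent and symmetric, with $\E Z_i^2=r_k$ and $\E Z_i^4\le3r_k^2$. The Paley--Zygmund inequality gives
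\[
P[Z_i\ge\sqrt{r_k}/2]\ge3/32 .
\]
By Hoeffding's inequality, at least $d_k/16$ indices satisfy $Z_i\ge\sqrt{r_k}/2$, except with probability $e^{-d_k/512}$. Choose exactly $d_k/16$ such indices, and let $E_{k+1}$ be a Kashin subspace of the span of the corresponding $b_i$. If a stage fails, use the context $0$ from then on. Do the same after stage $K$.

All stages succeed with probability at least $1-K\exp(-32^{K+1}/512)\ge1/2$. In that case take any unit vector $\theta\in E_{K+1}$. It lies in every $E_{k+1}$, so stage $k$ contributes
\[
\sum_i|\ip{\theta}{b_i}|\,Z_i\ \ge\ \frac{\sqrt{r_k}}2\,c_0\sqrt{\frac{d_k}{16}}\ \ge\ \frac{c_0}8\sqrt{\frac T{2K}} .
\]
The supremum over $\theta$ is always nonnegative, since $\theta=0$ is allowed. Summing over the stages gives $\Rad_T(|\mathcal H|)\ge(c_0/16)\sqrt{KT/2}$. The argument applies unchanged to Gaussian variables. $\Box$

\section{Conclusions}\label{sec:conc}
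For sub-Gaussian betting against an arbitrary class, one stochastic quantity controls both regret and concentration. The expected supremum under Gaussian data bounds the regret on all real sequences. After normalization, it determines the conditional regret and decides whether an iterated logarithm is attainable. Mixtures reproduce every regret bound over $T$ rounds up to a factor of order $\ln T$, and that order is exact.

The conjecture of \citet{ar2025} is informal, and is phrased in terms of the martingale used in a given proof. Our version constructs a wealth process from the inequality alone. It covers variance proxies that are known before each outcome. It does not cover proxies that depend on the current outcome, which their one-dimensional theorem allows, or general sub-$\psi$ processes. The rules in Theorem~\ref{th:lower} depend on the round and on earlier contexts. We do not know the exact price of mixing for classes of fixed functions of the current context.

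\appendix

\section{Proofs from Section~\ref{sec:main}}
\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $b$ bound the class. For each horizon $T$, define
\[
\Phi_T^T=\sup_{f\in\F}\sum_{i\le T}f_iy_i,\qquad
\Phi_{t-1}^T=\sup_{z_t}\E\,\Phi_t^T(z_{1:t},y_{1:t-1},N).
\]
Suprema and expectations preserve convexity in $y$ and the property of being $b$-Lipschitz in each $y_i$. Since $\mathcal Z$ is countable, nearly optimal contexts can be chosen measurably. Hence $\Phi_0^T=\sup_z\E\sup_fS_T(f)$.

Exchanging a supremum with an expectation gives $\Phi_T^{T+1}\ge\Phi_T^T$. So $\Phi_t^T$ is nondecreasing in $T$; let $\Phi_t$ be its limit. Then $\Phi_0=G(\F)$ and $\Phi_t\ge\Phi_t^t$. Monotone convergence gives the second inequality of the lemma.

For fixed contexts, the uniform Lipschitz bound makes $\Phi_t$ either finite everywhere or infinite everywhere. The second inequality excludes the latter, by induction on $t$.
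\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $u$ be the right derivative of $\psi$ at $0$. Replace $a$, $x$ and $\eta$ by $a-u$, $x-u$ and $\eta-u$, and replace $\psi(y)$ by $\psi(y)-uy$. Both sides of the claimed inequality are unchanged, and so is $\E\psi(N)$. We may therefore assume $u=0$.

Then $h=\psi-\psi(0)$ is convex and nonnegative, with $h(0)=0$ and $\kappa:=\E h(N)\le-\psi(0)$. Put
\[
H(\xi)=216\,h(\xi/216),\qquad J(\xi)=\exp\Big(\tfrac12(|\xi|-1)_+^2\Big),\qquad w=192\kappa .
\]

\emph{A bound on $H$.} For $r\ge0$, integrating the Gaussian density over $[r,r+1]$ gives $P[N\ge r]\ge e^{-r^2}/7$. Since $h$ is monotone on each half-line, $h(\xi/2)\le7\kappa e^{\xi^2/4}$. Convexity gives $H(\xi)\le2h(\xi/2)$. Also $e^{\xi^2/4}\le\sqrt e\,J(\xi)$ and $14\sqrt e<24$. Therefore
\begin{equation}\label{eq:H}
H(\xi)\le wJ(\xi)/8 .
\end{equation}

\emph{The bet.} Let $\lambda$ be the Laplace law, with density $\frac12e^{-|\eta|}$, and let $g_\lambda(x)=\int e^{\eta x-\eta^2/2}\lambda(d\eta)$. For $|x|\ge1$, keeping one half-line gives $g_\lambda(x)\ge\frac14\sqrt{2\pi}\,J(x)$. For $|x|\le1$, evenness and convexity give
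\[
g_\lambda(x)\ge g_\lambda(0)=\int_0^\infty e^{-\eta-\eta^2/2}\,d\eta\ge\tfrac12.
\]
So $g_\lambda\ge J/2$ everywhere. Take $\pi=(\delta_0+w\lambda)/(1+w)$, and write $g(x)=\int e^{\eta x-\eta^2/2}\pi(d\eta)$. Then
\begin{equation}\label{eq:g}
\ln g(x)\ge\ln\big(1+wJ(x)/2\big)-w .
\end{equation}

\emph{The surrogate.} We choose $\xi=\xi(x)$ such that
\begin{equation}\label{eq:xi}
H(\xi)+\tfrac12(x-\xi)^2\le\ln\big(1+wJ(x)/2\big)+w/8 .
\end{equation}
If $|x|\le1$, take $\xi=x$; then \eqref{eq:H} gives $H(\xi)\le w/8$. If $q:=wJ(x)/8\le1$, again take $\xi=x$; then $H(\xi)\le q\le\ln(1+4q)$.

Otherwise, take $\xi$ with the sign of $x$ such that $1\le|\xi|\le|x|$ and $wJ(\xi)=\max\{8,w\}$. By~\eqref{eq:H}, $H(\xi)\le1+w/8$. Moreover $J(x)\ge J(\xi)e^{(x-\xi)^2/2}$, so
\[
\ln\big(wJ(x)/2\big)\ge\ln4+\tfrac12(x-\xi)^2 .
\]
Thus~\eqref{eq:xi} holds in all cases.

\emph{Conclusion.} Since $9w/8=216\kappa$, \eqref{eq:g} and~\eqref{eq:xi} give
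\[
\ln g(x)\ge H(\xi)+\tfrac12(x-\xi)^2-216\kappa.
\]
For every $a$, we have $ax-a^2/2\le a\xi+\frac12(x-\xi)^2$. With $y=\xi/216$, it follows that
\[
ax-\frac{a^2}2-\ln g(x)\le a\xi-H(\xi)+216\kappa=216\big(ay-h(y)+\kappa\big)\le216\big(ay-\psi(y)\big).\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:mix}}
\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $b$ bound the class. Define functions of the history by
\[
\Psi_T=L_T^*,\qquad\Psi_{t-1}=\sup_{z_t}\ \ln\E\exp\Psi_t(z_{1:t},x_{1:t-1},N).
\]
They are $b$-Lipschitz in each outcome. The wealth of the given strategy satisfies $\Psi_T\le R+\ln W_T$, and its one-round multiplier has mean $1$ under $N$. Backward induction gives $\Psi_t\le R+\ln W_t$. In particular, $\Psi_0\le R$.

\emph{A continuous-time bettor.} Fix $z=z_{1:T}$. Let $(Y_\tau)_{0\le\tau\le T}$ be a Brownian motion, and put $x_t=Y_t-Y_{t-1}$. For $\tau\in[t-1,t)$, define
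\[
F(\tau,y)=\E_N\exp\Psi_t\big(z_{1:t},x_{1:t-1},\,y+\sqrt{t-\tau}\,N\big),\qquad
u_\tau=\partial_y\ln F(\tau,Y_\tau-Y_{t-1}).
\]
The process $u$ is adapted, $|u|\le b$, and on $[0,t)$ it depends on the contexts only through $z_{1:t}$.

The function $F$ solves the backward heat equation, tends to $e^{\Psi_t}$ as $\tau\uparrow t$, and satisfies $\ln F(t-1,0)\le\Psi_{t-1}$. It\^o's formula therefore gives
\[
\Psi_t-\Psi_{t-1}\le\int_{t-1}^tu\,dY-\frac12\int_{t-1}^tu^2\,d\tau .
\]
Regard $f\in\F$ as the step function equal to $f_t(z_{1:t})$ on $[t-1,t)$. Then $\Psi_T\ge\int_0^Tf\,dY-\frac12\int_0^Tf^2d\tau$. Summing over $t$ and rearranging, we have almost surely
\begin{equation}\label{eq:ito}
\int_0^T(f-u)(dY-u\,d\tau)-\frac12\int_0^T(f-u)^2\,d\tau\le R .
\end{equation}

\emph{Two drifts.} For $s\ge0$, let $P_s$ be the law under which $Y$ has drift $u+s(f-u)$. This drift is bounded, so Girsanov's theorem defines $P_s$ and shows that it is equivalent to Wiener measure. The law $P_0$ does not depend on $f$. For $s\ge1$, taking the $P_s$-expectation of~\eqref{eq:ito} gives
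\[
\E_s\int_0^T(f-u)^2d\tau\le\frac R{s-1/2}\le\frac{2R}s .
\]
Consequently,
\[
\KL(P_s\|P_0)=\frac{s^2}2\,\E_s\int_0^T(f-u)^2d\tau\le sR .
\]

\emph{The prior.} Put $e_t=\int_{t-1}^tu_\tau\,d\tau$. Let $\mu_z$ and $\rho$ be the laws of $(e_t)_{t\le T}$ under $P_0$ and $P_s$. The two claimed bounds follow from the data processing inequality and Jensen's inequality.

It remains to obtain all the $\mu_z$ from one prior on rules. The law of the first $t$ coordinates under $\mu_z$ depends only on $z_{1:t}$. So we can draw $e_t(z_{1:t})$ recursively on the countable tree of context sequences, each from its conditional law given the values already drawn along its branch. The law $\mu$ of the resulting rule has the required marginals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose all the $Y_t(\omega)$ to be independent uniform signs. Let $\mathcal S$ be a set of $q$ extensions of a level-$l$ prefix, and let $\bar Y_{\mathcal S}$ be the average of $Y(\omega)$ over $\mathcal S$. The coordinates of $\sqrt q\,\bar Y_{\mathcal S}$ are independent and $1$-sub-Gaussian. Hence $\E\exp(q\|\bar Y_{\mathcal S}\|^2/4)\le2^{D/2}$. By Markov's inequality, the bound
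\begin{equation}\label{eq:avg}
\|\bar Y_{\mathcal S}\|^2\le4\ln(e2^{n_l}/q)+8D/q
\end{equation}
fails with probability at most $(e2^{n_l}/q)^{-q}\,2^{D/2}e^{-2D}$.

For given $(l,p,q)$ there are at most $(e2^{n_l}/q)^q$ such sets, and there are $K2^D$ triples $(l,p,q)$. Since $K2^{3D/2}e^{-2D}<1$, some choice of $Y$ satisfies~\eqref{eq:avg} for every $\mathcal S$.

Suppose that the set in the lemma had size $q\ge\max\{D,2^{n_l}e^{-y}\}$. Then \eqref{eq:avg} would give $\|\bar Y_{\mathcal S}\|^2\le4y+12$. But the definition of that set gives $\ip{a}{\bar Y_{\mathcal S}}>\|a\|\sqrt{4y+12}$, which contradicts Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
If $D<2u$, Cauchy--Schwarz bounds every partial sum by $\sqrt2\,u$. Otherwise, let $l$ be the largest index with $n_l\ge2u$. Fewer than $2u$ of the $D$ rounds come after block $l$, so they contribute at most $\sqrt2\,u$.

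Condition on $\omega^{<l}$. The bets of $e$ in blocks $1,\dots,l$, extended by zero, now form a fixed vector $a\in\R^D$ with $\|a\|^2\le u$. Since $n_l\ge\max\{2u,2^K\}$, for large $K$ we have $2^{n_l}\exp(-y)\ge D$ whenever $0\le y\le u+4K+2$. For such $y$ and every fixed $a'\in\R^D$, Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:tail}
P\big[\ip{a'}{Y(\omega)}>\|a'\|\sqrt{4y+12}\ \big|\ \omega^{<l}\big]\le\exp(-y).
\end{equation}

We handle the maximum over $t$ by a dyadic decomposition. Let $v_t=\sum_{i\le t}a_i^2$. For an interval $I\subset[0,u]$, let $a(I)_t$ be $a_t$ times the fraction of $[v_{t-1},v_t]$ that lies in $I$, or $0$ if $a_t=0$. The map $I\mapsto a(I)$ is additive, and $\|a(I)\|^2$ is at most the length of $I$. The partial sum up to $t$ is $\ip{a([0,v_t])}{Y(\omega)}$.

For $0\le j\le2K$, divide $[0,u]$ into $2^j$ equal intervals, and apply~\eqref{eq:tail} to each of them with $y=u+2j+2$. The total failure probability is at most
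\[
\sum_{j\ge0}2^j\exp(-u-2j-2)\le\exp(-u).
\]
Each $[0,v_t]$ is a union of at most one interval from each generation and a remainder of length at most $u4^{-K}$. The remainder contributes at most $\sqrt{u4^{-K}D}\le u$. Outside the failure event, every partial sum over blocks $1,\dots,l$ is therefore at most
\[
u+\sum_{j\ge0}\sqrt{u2^{-j}}\,\sqrt{4u+8j+20}\ \le\ u\Big(1+\sum_{j\ge0}2^{-j/2}\sqrt{8j+24}\Big).
\]
Adding $\sqrt2\,u$ for the later blocks proves the lemma.
\end{proof}

\end{document}
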